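# Critical stepsize roots for distributed optimization with nonconvex control input constraints and noncoercive local objectives

Claude

*Autonomous unpublished manuscript*

This paper studies discrete-time agents that minimize a sum of differentiable convex functions with stepsizes of order $k^{-1/m}$. The input sets are compact, possibly nonconvex, neighborhoods of the origin, and the switching graphs are balanced and jointly strongly connected. Only the sum of the objectives is assumed to have a nonempty bounded set of minimizers. Shen, Su and Hou protect the gradient step by a switching mechanism. We show that in this setting the input constraint itself is the better safeguard. The ordinary distributed gradient law, passed through the direction-preserving constraint operator, converges to the optimal set on every such problem if and only if $1\le m\le2$. The law with the mechanism has this property for no $m$. For objectives of growth $O(\|x\|^q)$, $q>1$, the critical root is $2+1/(q-1)$ without the mechanism and $1+1/(2q-2)$ with it. For Lipschitz gradients the critical roots are $3$ and $3/2$. For these last two classes, convergence of the law without the mechanism exactly at its critical root is left open.

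**Keywords:** multiagent systems, nonconvex input constraints, switching topologies, distributed optimization, critical stepsize

## 1. Introduction

Distributed gradient methods are usually analyzed under global conditions on the local objectives. For example, the subgradients are bounded in Refs. [1,2], and the gradients are Lipschitz in Ref. [3]. In Refs. [4,5], such conditions were avoided by a switching mechanism that discards large gradients. Optimization with bounded controls on fixed graphs was studied in Refs. [6,7]. In Ref. [8], Shen, Su and Hou combined the switching mechanism with the nonconvex constraint operator of Ref. [9], applied to the control inputs. They also replaced the square root in the stepsizes of Refs. [4,5] by an arbitrary $m$th root.

In Refs. [4,5,8], every local objective must have a nonempty bounded set of minimizers. This excludes many problems in which cooperation is most needed, such as least squares with rank-deficient local data, or exponential losses with separable local data. Under that assumption the analysis also does not distinguish between different roots $m\ge1$.

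The model of Ref. [8] contains two devices that prevent long steps: the switching mechanism and the actuator. We ask whether the first adds anything to the second, and which roots each can tolerate when only the global optimal set is assumed nonempty and bounded. We compare the *switched law* of Ref. [8] with the *direct law*, which sends the usual consensus-plus-gradient command to the actuator. Under the input and graph assumptions of Ref. [8], the roots that guarantee convergence are as follows.

| Local objectives (convex, differentiable) | Switched law | Direct law |
|---|---|---|
| arbitrary | none | exactly $1\le m\le2$ |
| growth of order at most $q$, $q>1$ | exactly $1\le m<1+\frac1{2(q-1)}$ | all $1\le m<2+\frac1{q-1}$; no $m>2+\frac1{q-1}$ |
| Lipschitz gradients | exactly $1\le m<\frac32$ | all $1\le m<3$; no $m>3$ |

If every local objective is bounded below, the direct law converges for all $m\ge1$. In particular, no mechanism is needed under the assumptions of Ref. [8].

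In contrast to Ref. [10], where divergence is shown for nonconvex local objectives, all our counterexamples are convex. They also differ from the bias caused by clipping local gradients at a fixed level [11], since here saturation ceases on every bounded trajectory.

The main difficulty is to prove boundedness. Only the balanced sum of the gradients need point inward, and saturation destroys the balance. We measure the squared distance to the farthest agent from a random center. For at least half of the centers, the saturated system is then dominated by the balanced linear one. Averaging a progress measure so as to avoid a few bad directions was used for robot gathering in Ref. [12]. The idea that bounded step lengths can replace a Lipschitz condition goes back to the normalized subgradient method [13].

**Notation:** $\|\cdot\|$ is the Euclidean norm, $x^{\mathrm T}$ is the transpose of $x$, and $\operatorname{dist}(x,X)$ is the distance from $x$ to the set $X$. Inequalities between vectors are componentwise.

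## 2. Preliminaries

Let $\mathcal H(k)$ be a directed graph on $\{1,\dots,n\}$. Its weight $a_{ij}(k)$ is positive if agent $i$ receives information from agent $j\ne i$, and is zero otherwise. Let $L(k)$ be its Laplacian. The graph is balanced if $\sum_ja_{ij}(k)=\sum_ja_{ji}(k)$ for all $i$. The graphs are jointly strongly connected if time can be divided into intervals of length at most $\alpha$, on each of which their union is strongly connected.

The following fact is standard; see, e.g., Ref. [1].

**Lemma 1** Let the graphs be jointly strongly connected. Let $A(k)$ be stochastic matrices such that $A_{ij}(k)\ge\eta>0$ whenever $i=j$ or $a_{ij}(k)>0$. There are $C>0$ and $\lambda\in(0,1)$ such that $A(k-1)\cdots A(l)$ multiplies the diameter of any $n$ points by at most $C\lambda^{k-l}$. If the matrices are doubly stochastic, every entry of this product is within $C\lambda^{k-l}$ of $1/n$.

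**Proof** In each interval, the set of nodes reached from a given node grows unless it already contains all nodes. Hence every product of $(n+1)\alpha$ consecutive matrices has entries at least $\eta^{(n+1)\alpha}$, and contracts diameters by a fixed factor. The last statement follows by applying the first to the columns of the identity matrix. ∎

## 3. Model and problem statement

The agents have states $x_i(k)\in\mathbb R^r$, sampling time $T>0$, and dynamics

$$x_i(k+1)=x_i(k)+T\,\mathrm S_{U_i}(u_i(k)).\tag{1}$$

Here $\mathrm S_U(u)=pu$, where $p$ is the largest number in $[0,1]$ such that the segment from $0$ to $pu$ lies in $U$. This is the operator of Refs. [8,9]. The task is to

$$\text{minimize } F(x)=\sum_{i=1}^nf_i(x).\tag{2}$$

**Assumption 1** Each $U_i$ is closed, contains the ball $\|u\|\le\underline\gamma$, and is contained in the ball $\|u\|\le\bar\gamma$, where $\underline\gamma>0$.

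**Assumption 2** The graphs are balanced and jointly strongly connected. Nonzero weights are at least $\bar\mu>0$, and $T\sum_ja_{ij}(k)\le\rho<1$.

**Assumption 3** Each $f_i:\mathbb R^r\to\mathbb R$ is convex and differentiable, and $X=\arg\min F$ is nonempty and bounded.

Let $\Delta(k)=\max_{i,j}\|x_i(k)-x_j(k)\|$. A control law *solves* problem (2) if, for all initial data, $\Delta(k)\to0$ and $\operatorname{dist}(x_i(k),X)\to0$ for every $i$.

In Section 4 we subtract constants so that $f_i(0)=0$, and write

$$\Gamma(R)=\max_i\max_{\|x\|\le R}f_i(x),\qquad \Gamma^-(R)=\max_i\max_{\|x\|\le R}(-f_i(x)).$$

Both functions are nonnegative. By convexity, $\Gamma^-(R)\le GR$, where $G=1+\max_i\|\nabla f_i(0)\|$.

## 4. Main results

### 4.1. Algorithms and model transformation

**(1) Algorithms**

As in Ref. [8], let

$$\begin{aligned}
e_i(k)&=\sum_ja_{ij}(k)(x_j(k)-x_i(k)),\qquad r_i(k)=x_i(k)+Te_i(k),\\
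z_i(k+1)&=z_i(k)+T\arctan(e^{\|x_i(k)\|}),\qquad z_i(0)>0.
\end{aligned}\tag{3}$$

The *switched law* of Ref. [8] is

$$u_i(k)=e_i(k)-\chi_i(k)\frac{\nabla f_i(r_i(k))}{\sqrt[m]{z_i(k)}}.\tag{4}$$

Here $\chi_i(k)=1$ if two tests are passed, and $\chi_i(k)=0$ otherwise. The magnitude test requires $\|\nabla f_i(r_i)\|^2\le\sqrt[m]{z_i}$. The feasibility test requires that $\mathrm S_{U_i}$ leave $e_i-\nabla f_i(r_i)/\sqrt[m]{z_i}$ unchanged.

The *direct law* has no tests and, as in Ref. [1], evaluates the gradient at the agent's own position:

$$u_i(k)=e_i(k)-\frac{\nabla f_i(x_i(k))}{\sqrt[m]{z_i(k)}}.\tag{5}$$

Put $s_i(k)=Tz_i(k)^{-1/m}$ and $s(k)=\max_is_i(k)$. The increments of $z_i$ lie in $[\pi T/4,\pi T/2]$, so these stepsizes decrease and are of exact order $k^{-1/m}$.

**Remark 1** For $m<1$ the stepsizes are summable. Take identical agents with $f_i(x)=\sqrt{1+x^2}$ and identical initial data. Under either law, the distance they travel is bounded independently of their initial position, so they need not approach $X=\{0\}$. Thus the range $0<m<1$, which Ref. [8] allows, has to be excluded. From now on $m\ge1$.

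**(2) Model transformation**

The matrix $W(k)=I-TL(k)$ is doubly stochastic, and $r_i=\sum_jW_{ij}x_j$. Let $\Phi(k,l)=W(k-1)\cdots W(l)$ and $\Phi(l,l)=I$. Both closed loops have the form

$$x_i(k+1)=(1-p_i)x_i+p_ir_i-p_i\chi_is_i\nabla f_i(w_i),\tag{6}$$

where the right side is evaluated at time $k$, and $p_i\in(0,1]$ is the factor applied by $\mathrm S_{U_i}$. For law (4), $w_i=r_i$, and $\chi_i=1$ implies $p_i=1$. For law (5), $w_i=x_i$ and $\chi_i=1$.

Set $\delta=T\underline\gamma$ and $b=T\max\{\bar\gamma,\max_iz_i(0)^{-1/(2m)}\}$. Every step has length at most $b$, and

$$\begin{aligned}
p_i(k)<1&\ \Longrightarrow\ \|x_i(k+1)-x_i(k)\|\ge\delta,\\
\chi_i(k)=1&\ \Longrightarrow\ \|x_i(k+1)-w_i(k)\|\le b.
\end{aligned}\tag{7}$$

For law (4), the second implication follows from the magnitude test.

### 4.2. Main theorems

Assumptions 1–3 are in force throughout this subsection. The following assumption relates the root to the objectives. Its growth conditions refer to $\|x\|\to\infty$ and are imposed on every $f_i$.

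**Assumption 4** If law (5) is used, one of the following holds:

- **(D1)** $1\le m\le2$;
- **(D2)** $m\ge1$ and every $f_i$ is bounded below;
- **(D3)** $m>2$ and $f_i(x)=o(\|x\|^{1+1/(m-2)})$.

If law (4) is used, then

- **(S)** either $m>1$ and $f_i(x)=o(\|x\|^{1+1/(2m-2)})$, or $m=1$ and $f_i(x)=O(e^{\varepsilon\|x\|})$ for every $\varepsilon>0$.

Note that (S) implies (D1) or (D3). We first show that coercivity of $F$ survives small errors in the weights and in the evaluation points.

**Lemma 2** There are $\omega\in(0,1/2)$ and $\nu,C_0>0$ such that

$$\frac1n\sum_i\lambda_if_i(y_i)\ge\nu\|x\|-C_0$$

whenever $|\lambda_i-1|\le\omega$ and $\|y_i-x\|\le1$ for all $i$.

**Proof** Since $F$ is convex and $X$ is nonempty and bounded, $F(x)\ge\nu_1\|x\|-C$ for some $\nu_1,C>0$. Convexity also gives

$$f_i(y_i)\ge2f_i(x/2)-f_i(x-y_i)\ge2f_i(x/2)-\Gamma(1).$$

Each $\lambda_i$ is the sum of $1-\omega$ and a number in $[0,2\omega]$. Therefore

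$$\sum_i\lambda_if_i(y_i)\ge[(1-\omega)\nu_1-2\omega nG]\,\|x\|-2C-2n\Gamma(1).$$

The bracket is positive for small $\omega$. ∎

By Lemma 1, we can fix $N_0\ge1$ such that

$$|n\Phi(k,l)_{ij}-1|\le\omega/2\quad\text{whenever }k-l\ge N_0.\tag{8}$$

For $c\in\mathbb R^r$, let $V_i^c(k)=\|x_i(k)-c\|^2$. Let $D(k)=\max\{1,\max_i\|x_i(k)\|\}$. Put $\sigma(k)=k^{1-1/m}$ if $m>1$, and $\sigma(k)=\ln k$ if $m=1$.

**Lemma 3** For all $c$, $i$ and $k$,

$$V_i^c(k+1)\le(1-p_i)V_i^c+p_i\sum_jW_{ij}V_j^c+2p_i\chi_is_i\big[\Gamma(\|c\|+b)-f_i(w_i)\big].\tag{9}$$

Moreover, there is $C_1>0$ such that $D(k)\le C_1\sigma(k)$ for all $k\ge2$.

**Proof** Write $x_i^+=x_i(k+1)$. Moving the gradient term in Eq. (6) to the left and expanding the square gives

$$\|x_i^+-c\|^2+2p_i\chi_is_i\nabla f_i(w_i)^{\mathrm T}(x_i^+-c)\le\|(1-p_i)x_i+p_ir_i-c\|^2.$$

The right side is at most $(1-p_i)V_i^c+p_i\sum_jW_{ij}V_j^c$. If $\chi_i=1$, convexity and Eq. (7) yield

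$$\nabla f_i(w_i)^{\mathrm T}(x_i^+-c)\ge f_i(w_i)-f_i(c+w_i-x_i^+)\ge f_i(w_i)-\Gamma(\|c\|+b).$$

This proves Eq. (9). Taking $c=0$, we obtain

$$D(k+1)^2\le D(k)^2+2s(k)[\Gamma(b)+\Gamma^-(D(k))].\tag{10}$$

Hence $D(k+1)\le D(k)+(\Gamma(b)+G)s(k)$, and summation finishes the proof. ∎

Our Lyapunov function is

$$\Psi_\Lambda(k)=\mathbb E\max_iV_i^c(k),$$

where $c$ is uniformly distributed in the ball $\|c\|\le\Lambda$. Call a time interval *$\varepsilon$-quiet* if the positions of all agents at all its times form a set of diameter less than $\varepsilon$. For $E\ge0$, consider the following condition at time $l$:

$$2s_i(l)\big[\Gamma(\Lambda+b)-f_i(w_i(l))\big]\le E\quad\text{for all }i.\tag{11}$$

The next lemma is the key step. It requires no lower bound on the factors $p_i$.

**Lemma 4**

(1) If Eq. (11) holds at time $l$, then $\Psi_\Lambda(l+1)\le\Psi_\Lambda(l)+E$.

(2) Let $0<\varepsilon\le\delta$, let $N\ge0$ be an integer, and put $N'=N+N_0$. Suppose that Eq. (11) holds for $k\le l<k+N'$ and that $[k,k+N]$ is not $\varepsilon$-quiet. Then

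$$\Psi_\Lambda(k+N')\le\Psi_\Lambda(k)+2N'E-\theta\Lambda,\qquad\theta=\frac{\varepsilon}{16nr(nN'+1)}.\tag{12}$$

**Proof** Part (1) follows from Eq. (9). For part (2), put $h=8n\theta\Lambda$. If $N'E\ge h/2$, then Eq. (12) follows from part (1). We therefore assume $N'E<h/2$.

List the pairs $(x_i(l),x_i(l+1))$ for which $k\le l<k+N'$ and $p_i(l)<1$. Add one distinguished pair of positions, taken at times in $[k,k+N]$, whose distance is at least $\varepsilon$. The list has at most $nN'+1$ pairs. By Eq. (7), the two points of each pair are at distance at least $\varepsilon$.

For a listed pair $(x,x')$, the difference $\|x-c\|^2-\|x'-c\|^2$ is affine in $c$, with gradient of norm at least $2\varepsilon$. Its absolute value is below $h$ only on a slab of width at most $h/\varepsilon$. The volumes of the unit balls in dimensions $r-1$ and $r$ have ratio at most $r$, so this slab has probability at most

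$$\frac{rh}{\varepsilon\Lambda}=\frac1{2(nN'+1)}.$$

Thus, with probability at least $1/2$, the center $c$ lies in none of the slabs. Fix such a center, and define the deficits

$$d_i(l)=\max_jV_j^c(k)+(l-k)E-V_i^c(l),\qquad k\le l\le k+N'.$$

By Eqs. (9) and (11),

$$d_i(l+1)\ge(1-p_i(l))\,d_i(l)+p_i(l)\,[W(l)d(l)]_i.\tag{13}$$

In particular, all deficits are nonnegative. Since $N'E<h/2$, the two deficits belonging to any listed pair differ by more than $h/2$.

Let $\hat d_i=\min\{d_i,h/2\}$. We claim that

$$\hat d(l+1)\ge W(l)\hat d(l).\tag{14}$$

It suffices to show that $d_i(l+1)\ge\min\{[W(l)d(l)]_i,h/2\}$. If $p_i(l)=1$, this follows from Eq. (13). If $p_i(l)<1$, the step is listed, which leaves two possibilities.

- If $d_i(l+1)>d_i(l)+h/2$, then $d_i(l+1)>h/2$.
- If $d_i(l+1)<d_i(l)-h/2$, then Eq. (13) forces $[W(l)d(l)]_i<d_i(l)$, and hence $d_i(l+1)\ge[W(l)d(l)]_i$.

This proves Eq. (14).

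The distinguished pair supplies an agent $j$ and a time $l\le k+N$ with $\hat d_j(l)=h/2$. By Eq. (8), all entries of $\Phi(k+N',l)$ are at least $1/(2n)$. Iterating Eq. (14) gives $d_i(k+N')\ge h/(4n)$ for all $i$. In other words,

$$\max_iV_i^c(k+N')\le\max_iV_i^c(k)+N'E-\frac h{4n}.$$

For the remaining centers, this inequality holds without its last term. Taking expectations proves Eq. (12). ∎

Assumption 4 allows us to choose a radius for which the gain $\theta\Lambda$ dominates the error.

**Lemma 5** Under Assumption 4, there are functions $\Lambda(R)\ge1$ and $E(R)\ge0$ with the following properties.

(1) As $R\to\infty$, we have $\Lambda=o(R)$, $\Gamma(\Lambda+b)=o(R)$ and $E=o(\Lambda)$.

(2) Eq. (11) holds at every time $l\ge2$ for which $D(l)\le R\le3C_1\sigma(l)$.

(3) If $R=C_1\sigma(3k)$, then $\Psi_\Lambda(k)=o(k\Lambda)$ as $k\to\infty$.

**Proof** Let $\bar s(R)=\sup\{s(l):l\ge2,\ 3C_1\sigma(l)\ge R\}$. Once $\Lambda$ is chosen, define

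$$E(R)=2\bar s(R)\,[\Gamma(\Lambda(R)+b)+\Gamma^-(R)].$$

Property (2) follows because $\|w_i(l)\|\le D(l)$.

Under (D2), take $\Lambda=1$. The function $\Gamma^-$ is bounded, so $E\to0$. Also, Eq. (10) gives $D(k)^2=o(k)$. This proves (1) and (3).

Otherwise (D1) or (D3) holds. Put $\vartheta=0$ in the first case and $\vartheta=(m-2)/(m-1)$ in the second. We have $\bar s(R)=O(R^{-1/(m-1)})$ for $m>1$, while $\bar s(R)$ decays exponentially for $m=1$. Hence $R\bar s(R)=O(R^\vartheta)$.

For every fixed $A>0$, both $AR^\vartheta$ and $\Gamma(AR^\vartheta+b)$ are $o(R)$. This is trivial if $\vartheta=0$, and otherwise follows from (D3), which says that $\Gamma(R)=o(R^{1/\vartheta})$. Both relations remain true for some $A(R)\ge1$ that tends to infinity slowly enough. Take $\Lambda=A(R)R^\vartheta$. Then $E=O(R^\vartheta)=o(\Lambda)$, which proves (1).

Finally, if $R=C_1\sigma(3k)$, then $R^{2-\vartheta}=O(k)$ and $\Psi_\Lambda(k)\le(R+\Lambda)^2$. Thus $\Psi_\Lambda(k)/\Lambda=O(k/A(R))$, which proves (3). ∎

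Lemma 2 requires nearly equal stepsizes. In Refs. [4,8], this property is deduced from consensus, which is deduced from boundedness. Here it has to be proved first.

**Lemma 6** Under Assumption 4, $z_i(k)/z_j(k)\to1$ for all $i,j$.

**Proof** Fix $\varepsilon\in(0,\delta]$, and let $M_k$ be the number of times $l\in[k,2k)$ with $\Delta(l)\ge\varepsilon$. At least $M_k/N_0$ of these times can be chosen at mutual distances at least $N_0$.

Let $k$ be large and take $R=C_1\sigma(3k)$. Lemma 5(2) applies throughout $[k,3k]$. Use Lemma 4(2) with $N=0$ at the chosen times, and Lemma 4(1) at the remaining steps. We obtain

$$0\le\Psi_\Lambda(3k)\le\Psi_\Lambda(k)+4kE-\theta\Lambda M_k/N_0.$$

By Lemma 5, $M_k=o(k)$. Summing over dyadic intervals and then letting $\varepsilon\to0$ gives

$$\sum_{l<k}\min\{\Delta(l),1\}=o(k).$$

The function $\arctan(e^{\|x\|})$ is $1$-Lipschitz and has oscillation less than $1$. Hence $z_i(k)-z_j(k)=o(k)$, while $z_j(k)\ge\pi Tk/4$. ∎

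**Lemma 7** Under Assumption 4, the following hold.

(1) For all large $k$, $\Delta(k)\le\delta/2$ implies $\chi_i(k)=1$ for every $i$.

(2) The states of all agents are bounded.

**Proof** (1) Only law (4) needs an argument. For $\|y\|\le R$, convexity along the gradient direction gives $R\|\nabla f_i(y)\|\le\Gamma(2R)+GR$. With $R=C_1\sigma(k)$, condition (S) yields

$$\|\nabla f_i(r_i(k))\|=o(k^{1/(2m)}).$$

Thus the magnitude test is eventually always passed, and $s_i\nabla f_i(r_i)\to0$. Since $\|Te_i\|\le\Delta(k)\le\delta/2$, the feasibility test is also passed for large $k$.

(2) Fix $\varepsilon=\min\{1,\delta/2\}$ and an integer $N$ with $(N-N_0)\nu\ge4N_0G$. Put $N'=N+N_0$.

Suppose that $D$ is unbounded. Since $|D(l+1)-D(l)|\le b$, every large $R$ admits an interval $[k_1,k_2]$ on which $R/2\le D(l)\le R$ and for which

$$D(k_1)\le R/2+b,\qquad D(k_2)\ge R-b.$$

On this interval $R\le2C_1\sigma(l)$. Hence Lemma 5(2) applies there, and $k_1\to\infty$ as $R\to\infty$. Let $R$ be large, take $\Lambda=\Lambda(R)$, and consider any $k\in[k_1,k_2-N']$.

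If $[k,k+N]$ is not $\varepsilon$-quiet, then $\Psi_\Lambda(k+N')\le\Psi_\Lambda(k)$, by Eq. (12) and $E=o(\Lambda)$.

If $[k,k+N]$ is $\varepsilon$-quiet, then Eq. (7) and part (1) give $p_i(l)=\chi_i(l)=1$ for $k\le l<k+N$. Iterating Eq. (9), we find for $\|c\|\le\Lambda$ that

$$V_j^c(k+N)\le\max_iV_i^c(k)+2\sum_{l=k}^{k+N-1}\sum_i\Phi(k+N,l+1)_{ji}\,s_i(l)\big[\Gamma(\Lambda+b)-f_i(w_i(l))\big].\tag{15}$$

By Lemma 6, the ratios $s_i(l)/s(k)\le1$ occurring here tend uniformly to $1$ as $R\to\infty$. For the first $N-N_0$ values of $l$, Eq. (8) therefore shows that the numbers

$$\lambda_i=n\,\Phi(k+N,l+1)_{ji}\,s_i(l)/s(k)$$

are within $\omega$ of $1$. All the points $w_i(l)$ are within distance $1$ of the farthest agent at time $k$, whose position has norm at least $R/2$. Apply Lemma 2 to these values of $l$, and use $f_i(w_i(l))\ge-GR$ for the other $N_0$ values. The last term in Eq. (15) is then at most

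$$2s(k)\Big[N\Gamma(\Lambda+b)+NC_0-\tfrac12(N-N_0)\nu R+N_0GR\Big].$$

This is negative for large $R$, by Lemma 5(1) and the choice of $N$. Hence $\Psi_\Lambda(k+N)\le\Psi_\Lambda(k)$.

Starting at $k_1$ and advancing by $N'$ or $N$ according to the case, we reach a time $k\in(k_2-N',k_2]$ with $\Psi_\Lambda(k)\le\Psi_\Lambda(k_1)$. On $[k_1,k_2]$ we have $(D-\Lambda)^2\le\Psi_\Lambda\le(D+\Lambda)^2$. Therefore

$$R-(N'+1)b-\Lambda\le R/2+b+\Lambda,$$

which contradicts $\Lambda=o(R)$. ∎

**Theorem 1** Let Assumptions 1–3 hold. The direct law (5) solves problem (2) under any one of (D1), (D2) and (D3). The switched law (4) solves it under (S). In each case, saturation occurs only finitely many times.

**Proof** By Lemma 7, the states, gradients and commands are bounded. Hence the factors $p_i(k)$ have a positive lower bound, and the matrices $I-T\operatorname{diag}(p_i(k))L(k)$ satisfy the hypotheses of Lemma 1. From Eq. (6), for some $C>0$ and $\lambda\in(0,1)$,

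$$\Delta(k)\le C\lambda^k\Delta(0)+C\sum_{l<k}\lambda^{k-l-1}s(l)\longrightarrow0.$$

The commands thus tend to zero. Together with Lemma 7(1), this gives $p_i(k)=\chi_i(k)=1$ for all large $k$.

Let $\bar x$ be the average state. The gradients of differentiable convex functions are uniformly continuous on compact sets. By balance and Lemma 6,

$$\bar x(k+1)=\bar x(k)-\frac{s(k)}n\,[\nabla F(\bar x(k))+o(1)].$$

For $Y(k)=\operatorname{dist}(\bar x(k),X)^2$, convexity now gives

$$Y(k+1)\le Y(k)-\frac{2s(k)}n\,[F(\bar x(k))-\min F-o(1)].$$

Fix $\varepsilon>0$. At all large times with $Y(k)\ge\varepsilon$, the bracket exceeds a positive constant. Since $\sum_ks(k)=\infty$, we have $Y(k)<\varepsilon$ infinitely often. Since also $Y(k+1)-Y(k)\to0$, it follows that $\limsup_kY(k)\le\varepsilon$. Thus $Y(k)\to0$. ∎

Neither growth exponent in Assumption 4 can be increased.

**Theorem 2** There are two-agent systems with undirected graphs that satisfy Assumptions 1–3 and have the following properties.

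(1) For every $m>2$ and every $q>1+1/(m-2)$, there is such a system in $\mathbb R^2$, with $f_i(x)=O(\|x\|^q)$, in which both agents escape to infinity under law (5) from suitable initial data. If $m>3$, the gradients can be chosen globally Lipschitz.

(2) For every $m>1$ and every $q\ge1+1/(2m-2)$, there is such a system in $\mathbb R$, with $f_i(x)=O(|x|^q)$, in which both agents escape to infinity under law (4) from suitable initial data. If $m\ge3/2$, the gradients can be chosen globally Lipschitz. For $m=1$, escape occurs with objectives of at most exponential growth.

The proof is given in Section 5. The table in Section 1 follows from Remark 1 and Theorems 1 and 2, because a function with Lipschitz gradient is $O(\|x\|^2)$.

**Remark 2** The assumptions of Ref. [8] imply (D2) for every $m\ge1$, but (D2) does not require the local objectives to have minimizers. Condition (D1) imposes nothing on them beyond Assumption 3. The proof of Theorem 1 also covers a common clock $z_i(k)=z(0)+kT$, for which Lemma 6 is trivial.

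## 5. Examples

The following examples are analyzed exactly and prove Theorem 2. In both, $T=1$.

### 5.1. Escape under the direct law

The two agents will pull against each other in the second coordinate. Saturation then gives agent 1 about twice the weight of agent 2 in the first coordinate, which reverses the direction of motion.

**(1) Objectives**

Let $m>2$ and $q>1+1/(m-2)$. Put $q^*=q/(q-1)$, so that $\beta=m-1-q^*>0$. Define the closed convex set

$$Q=\{(v_1,v_2):v_2>0,\ v_1\le-v_2^{-\beta}\}$$

and the convex function

$$\varphi(t,y)=\max_{(v_1,v_2)\in Q}\Big\{v_1t+v_2y-\frac{|v_1|^{q^*}+|v_2|^{q^*}}{q^*}\Big\}.$$

The maximizer exists and is unique, so $\varphi$ is differentiable and $\nabla\varphi$ is that maximizer. Young's inequality gives $\varphi(t,y)\le(|t|^q+|y|^q)/q$. If $m>3$, we may take $q=2$. Then $\nabla\varphi$ is the projection onto $Q$ and is $1$-Lipschitz.

For $t>0$, the maximizer has the form $(-v^{-\beta},v)$, and stationarity in $v$ reads

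$$v^{m-1}=\beta t+yv^{1+\beta}+\beta v^{-\beta(q^*-1)}.$$

As $t\to\infty$ with $y$ bounded, this forces $v\to\infty$. Since $1+\beta<m-1$, we obtain, uniformly for bounded $y$,

$$\partial_t\varphi=o(1),\qquad\partial_y\varphi=(1+o(1))(\beta t)^{1/(m-1)}.\tag{16}$$

Let $\kappa=\pi(m-1)/(m\beta)$ and $C=2\cdot3^m\kappa$. Choose

$$f_1(t,y)=\varphi(t,-y)-3Ct,\qquad f_2(t,y)=2\varphi(t,y)+3Ct+C\sqrt{1+t^2+y^2}.$$

These functions have the required growth, and their gradients are Lipschitz when $q=2$. To check Assumption 3, use the point $(-(2v)^{-\beta},2v)\in Q$ in $f_1$ and the point $(-v^{-\beta},v)\in Q$ in $f_2$. The terms linear in $y$ cancel, and

$$F(x)\ge(C-3v^{-\beta})\|x\|-\text{const}.$$

Taking $v$ large shows that $F$ is coercive.

**(2) System and induction hypothesis**

Take $U_1=U_2=[-1,1]^2$, so that $\mathrm S_{U_i}(u)=u/\max\{1,\|u\|_\infty\}$. The graph is empty at even times, and $a_{12}=a_{21}=1/2$ at odd times.

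We first fix a large $J\ge20$ and then a large common initial value $z_1(0)=z_2(0)=Z$. Below, $o(1)$ refers to $Z\to\infty$ with $J$ fixed, uniformly in $k$. Constants in $O(1/J)$ depend only on $m$ and $q$.

Write $x_i=(t_i,y_i)$, $\bar t=(t_1+t_2)/2$ and $d=t_1-t_2$. Set

$$\zeta(k)=Z+\frac{\pi k}2,\qquad\tau=\zeta^{-1/m},\qquad B=\frac{\zeta^{1-1/m}}\beta,\qquad g=\Big(\frac{\bar t}B\Big)^{1/(m-1)}.$$

Thus $g=\tau(\beta\bar t)^{1/(m-1)}$. Start with $y_1=-y_2=J-1$, $d=0$ and $g=3$. We prove that at every even time

$$y_1=-y_2=J-1,\qquad|d|\le5CJ\tau,\qquad2\le g\le4.\tag{17}$$

**(3) One period**

Suppose that Eq. (17) holds at the even times up to $k$. Unless indicated otherwise, $\tau$, $g$, $d$ and $\bar t$ are evaluated at time $k$. Each step changes $t_i$ by at most $1$, so all positions up to time $k+1$ satisfy $t_i\ge B(0)$ when $Z$ is large. Since $B(0)\to\infty$, Eq. (3) shows that both stepsizes at times $k$ and $k+1$ equal $(1+o(1))\tau$.

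At the even step, Eq. (16) gives

$$u_1=\big((3C+o(1))\tau,\ g+o(1)\big),\qquad u_2=\big(-(4C+o(1))\tau,\ -2g+o(1)\big).$$

Both commands saturate in the second coordinate. Hence $y_1=-y_2=J$ after the step, and the first coordinates change by

$$(3C/g+o(1))\tau\qquad\text{and}\qquad-(2C/g+o(1))\tau,$$

respectively. In particular, $\tilde d=d(k+1)$ satisfies $|\tilde d|\le|d|+3C\tau$.

At the odd step,

$$\begin{aligned}
u_1&=\big(-\tilde d/2+(3C+o(1))\tau,\ -J+g+o(1)\big),\\
u_2&=\big(\tilde d/2-(4C+o(1))\tau,\ J-2g+o(1)\big).
\end{aligned}$$

Both commands again saturate in the second coordinate, with factors $p_1,p_2\in[1/J,1/(J-9)]$. The second coordinates therefore return exactly to $\pm(J-1)$. Moreover,

$$d(k+2)=\Big(1-\frac{p_1+p_2}2\Big)\tilde d+(3p_1+4p_2+o(1))C\tau.$$

Since $3p_1+4p_2\le7/11$ and $\tau(k+2)/\tau=1+o(1)$,

$$|d(k+2)|\le(1-1/J)|d|+4C\tau\le(5J-1)C\tau\le5CJ\tau(k+2).$$

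It remains to control $g$. Adding the displacements over the two steps gives

$$2[\bar t(k+2)-\bar t\,]=(C/g+o(1))\tau+\tfrac12(p_2-p_1)\tilde d+(3p_1-4p_2)C\tau.$$

The last two terms are $O(\tau/J)$, because $|p_2-p_1|\le9/[J(J-9)]$ and $|\tilde d|\le(5J+3)C\tau$. Also $B(k+2)-B(k)=(\kappa+o(1))\tau$. By the choice of $C$,

$$g(k+2)^{m-1}-g^{m-1}=\frac\tau{B(k+2)}\Big[\frac{\kappa(3^m-g^m)}g+O(1/J)+o(1)\Big].\tag{18}$$

For large $J$, and then large $Z$, the bracket is positive when $g\in[2,5/2]$ and negative when $g\in[7/2,4]$. The whole right side of Eq. (18) is $o(1)$ on $[2,4]$. Hence $g(k+2)\in[2,4]$, which completes the induction.

It follows that $t_1(k)$ and $t_2(k)$ are of exact order $k^{1-1/m}$. This proves Theorem 2(1). ∎

### 5.2. Escape under the switched law

Let $r=1$, $U_1=U_2=[-1,1]$ and $a_{12}=a_{21}=1/2$ at all times. Start from $x_i(0)=z_i(0)=1$. Take $f_1(x)=-x$ and

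$$f_2(x)=\begin{cases}2\pi^{q-1}|x|^q/q,&m>1,\\ e^{\pi x},&m=1,\end{cases}$$

where $q\ge1+1/(2m-2)$ in the first case. The sum is coercive. Both points $r_i$ equal the average $\bar x$, and $1\le z_i(k)\le\zeta(k):=1+\pi k/2$.

We show by induction that $\chi_1=1$, $\chi_2=0$ and $p_1=p_2=1$ at all times. If this holds before time $k$, then for $l<k$,

$$x_1(l+1)=\bar x(l)+s_1(l),\qquad x_2(l+1)=\bar x(l).$$

Consequently, $0\le x_1(k)-x_2(k)\le1$ and

$$\pi\bar x(k)\ge\pi+\int_1^{\zeta(k)}z^{-1/m}\,\mathrm dz.$$

The right side is at least $\zeta(k)^{1-1/m}$ if $m>1$, and at least $\ln\zeta(k)$ if $m=1$. In both cases $f_2'(\bar x(k))^2>\zeta(k)^{1/m}$, so agent 2 fails the magnitude test. Its command $(x_1-x_2)/2$ is feasible. Agent 1 passes both tests, because $|f_1'|=1$ and its command lies in $[-1/2,1]$.

This completes the induction, and $\bar x(k)\to\infty$. For $m\ge3/2$ we may take $q=2$. This proves Theorem 2(2). ∎

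**Remark 3** Lower bounds on the objectives do not rescue the switched law. In the same system, take $f_1(x)=e^{-x}$, $f_2(x)=e^x$ and $m\ge2$. As long as agent 2 discards its gradient, $\bar x(k+1)=\bar x(k)+s_1(k)e^{-\bar x(k)}/2$, and hence $e^{\bar x(k+1)}\ge e^{\bar x(k)}+s_1(k)/2$. The same induction gives

$$e^{\bar x(k)}\ge2+\frac{\sqrt{\zeta(k)}}\pi,\qquad f_2'(\bar x(k))^2>\sqrt{\zeta(k)}\ge z_2(k)^{1/m}.$$

Thus law (4) diverges on $F(x)=2\cosh x$ for both roots, $m=2$ and $m=5$, that are simulated in Ref. [8]. By (D2), law (5) solves this problem for every $m\ge1$. None of the examples in this section satisfies the local assumption of Ref. [8], so they do not contradict that paper.

## 6. Conclusion

We have determined the critical stepsize roots of two input-constrained gradient laws on balanced, jointly strongly connected networks, for differentiable convex objectives whose sum has a nonempty bounded set of minimizers. The direct law solves every such problem exactly when $1\le m\le2$, whereas no root gives the switched law this property. For growth of order $q>1$, passing from the switched law to the direct law raises the critical root from $1+1/(2q-2)$ to $2+1/(q-1)$.

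One endpoint remains undecided. At $m=2+1/(q-1)$, Theorem 1 covers the direct law for objectives of growth $o(\|x\|^q)$, but not for all objectives of growth $O(\|x\|^q)$. In particular, $m=3$ with general Lipschitz gradients is open.
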